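\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\blk}{\mathsf{b}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}

\begin{document}
\title{Identifying non-invertible mixtures of long-range dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study time series obtained by passing a latent Gaussian process of unknown dimension, together with noise, through an unknown measurable function. The function need not be linear, smooth or injective, and its output may be a single bit. We prove that long-range dependence makes this model identifiable. Suppose that every latent direction is long-range dependent and affects the output, and that the latent autocovariance has an asymptotic expansion in powers of the lag. Then the observed law determines the latent dimension. Up to one linear change of coordinates, it also determines the law of the observations under every deterministic perturbation of the latent path. For fractional Gaussian sources, the mixing function itself is determined. No genericity is assumed: Hurst indices may coincide, Hermite ranks are arbitrary, and the sources may be correlated or complex-valued. We derive a uniqueness theorem for separation from one sensor and a strongly consistent estimator. An example shows that the main theorem fails for autoregressive sources.
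\end{abstract}

\section{Introduction}

Blind source separation asks what can be learned about latent processes from their mixtures. \cite{lvi} study this question for complex-valued sources that are functions of Gaussian processes. Their mixing is a nonsingular matrix, which they estimate with the AMUSE procedure of \cite{tong}. In their analysis, long-range dependence is a cost. It slows the estimator down and produces non-Gaussian limits, governed by the Hurst indices and Hermite ranks of the Gaussian representation.

That representation is hidden, and it is not clear that the observations determine it. It is even less clear what remains of the separation problem when there are fewer sensors than sources, or when the sensors are nonlinear and discard information. In this paper, we answer both questions in the model
\[
x_t=F(y_t,\varepsilon_t),\qquad t\in\Z .
\]
Here $y_\bullet$ is an $\R^p$-valued long-range dependent Gaussian process, $\varepsilon_\bullet$ is weakly dependent noise and $F$ is any measurable function. All of these are unknown, and so is $p$. Latent directions with no effect on the output must of course be removed. Once this is done, we show that two models with the same observed law have the same dimension, and that they respond identically to every perturbation of the latent path after one linear change of coordinates. For example, suppose that we only record whether a vector of independent standard fractional Gaussian noises, with distinct Hurst indices above $1/2$, lies in an unknown Borel set that is not a cylinder up to null sets. The law of this binary sequence determines the number of sources and their Hurst indices. It also determines the set, up to null sets and signed permutations of the coordinates.

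Without temporal structure, even invertible nonlinear mixtures are not identifiable, see \cite{hp}. Temporal dependence restores identifiability in the settings of \cite{hm}, \cite{halva21} and \cite{so}. The result closest to ours is that of \cite{halva24}, where independent Gaussian process sources are identifiable exactly when their covariance kernels are distinct. These works assume an injective mixing function, so that the sources in two noiseless representations are functions of each other. We have no such map to start from. Unknown functions of hidden weakly dependent variables are considered in \cite{dl}, and \cite{an} estimate non-invertible observation functions from moments when the latent law is known. The uniqueness theory for underdetermined linear mixtures of random vectors, see \cite{ek}, requires non-collinear columns and therefore at least two sensors.

Our proof expands moments at distant times as sums over graphs. Under long-range dependence the leading decay exponents lie strictly between zero and one, and analytic continuation in the time points then isolates individual graphs without multiple edges. Cyclic covers give the graphs with multiple edges, and invariant theory produces the change of coordinates. The link between graph sums and invariant theory is taken from \cite{szegedy} and \cite{schrijver}. The Kempf--Ness theorem is used for related purposes in \cite{regts} and \cite{acuaviva}, and a different way of removing multiple edges appears in \cite{ls}.

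We assume a full asymptotic expansion of the latent autocovariance. The standard long-memory models have one, but the assumption is stronger than the first order condition of \cite{lvi}. We do not know whether the first order condition suffices in general.

Section \ref{sec:lrd} introduces the latent processes. Section \ref{sec:model} contains the mixing model and the identifiability theorems, and Section \ref{sec:est} treats estimation. Section \ref{sec:short} gives the short-memory counterexample. The proofs are collected in Appendix \ref{app}.

\section{Long-range dependent Gaussian processes}
\label{sec:lrd}

We write $y_\bullet=(y_t)_{t\in\Z}$, and $\eqd$ denotes equality in law. Complex-valued processes are included through the identification of $\C^d$ with $\R^{2d}$. The notation $a(t)\simeq\sum_\beta c_\beta t^{-\beta}$ means that the exponents are nonnegative, that only finitely many of them lie in any bounded interval, and that for every $M$,
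\[
a(t)=\sum_{\beta\le M}c_\beta t^{-\beta}+o(t^{-M})
\]
as $t\to\infty$ through the integers. The coefficients are unique.

\begin{dfn}
\label{def:lrd}
Let $y_\bullet$ be a centered stationary $\R^p$-valued Gaussian process, and let $R(t)=\E[y_0y_t^\top]$. The process is \emph{regularly long-range dependent} if
\begin{itemize}
\item[(1)] $R(t)\simeq\sum_{\beta>0}C_\beta t^{-\beta}$ for some real matrices $C_\beta$,
\item[(2)] for every nonzero $\xi\in\R^p$, there is $\beta<1$ with $\xi^\top C_\beta\xi\ne0$.
\end{itemize}
\end{dfn}

The matrices $C_\beta$ need not be diagonal or symmetric, and no parametric form is imposed on $R(t)$ at any finite lag.

\begin{lma}
\label{lma:basic}
Under Definition \ref{def:lrd}, for every $\xi\ne0$, the first nonzero coefficient $\xi^\top C_\beta\xi$ is positive. Moreover, $(y_0,\ldots,y_n)$ has a nonsingular covariance matrix for every $n$.
\end{lma}

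Thus condition (2) says that every nonzero linear combination of the components is long-range dependent, with a Hurst index $H=1-\beta/2>1/2$.

The basic example is fractional Gaussian noise with $H\in(1/2,1)$, whose autocorrelation is
\[
\rho_H(t)=\tfrac12\left(|t+1|^{2H}-2|t|^{2H}+|t-1|^{2H}\right)\simeq\sum_{k\ge1}\binom{2H}{2k}t^{2H-2k}.
\]
Fractionally integrated white noise of order $d\in(0,1/2)$ is another, since its autocovariance is a multiple of $\Gamma(t+d)/\Gamma(t+1-d)$. The class is closed under stacking independent processes. It is also closed under matrix filters whose coefficients decay faster than every power and sum to a matrix of full row rank. Hence it contains the long-memory fractional ARIMA processes and their linear mixtures of full row rank. We give a name to one subclass.

\begin{dfn}
\label{def:frac}
A regularly long-range dependent process is a \emph{fractional noise} if, for finitely many $H\in(1/2,1)$ and some matrices $P_H$,
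\[
R(t)=\sum_H\rho_H(t)P_H\quad(t\ge1),\qquad R(0)=\frac12\sum_H\left(P_H+P_H^\top\right).
\]
\end{dfn}

Vectors of independent fractional Gaussian noises, and their images under surjective linear maps, are of this form.

\section{Nonlinear mixing model}
\label{sec:model}

In this section, we define the model and describe what the observed law determines. The observations take values in a standard Borel space $\X$.

\begin{dfn}
\label{def:model}
The process $x_\bullet$ follows the \emph{mixing model} if $x_t=F(y_t,\varepsilon_t)$ for all $t$, where
\begin{itemize}
\item[(1)] $y_\bullet$ is $\R^p$-valued and regularly long-range dependent, with $p\ge0$,
\item[(2)] $\varepsilon_\bullet$ is strictly stationary and independent of $y_\bullet$, and its strong mixing coefficients are $O(n^{-M})$ for every $M$,
\item[(3)] $F$ is measurable.
\end{itemize}
The \emph{mixing kernel} $K(z,\cdot)$ is the law of $F(z,\varepsilon_0)$. For a deterministic sequence $h=(h_t)$ in $\R^p$, we write $x^h_t=F(y_t+h_t,\varepsilon_t)$.
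\end{dfn}

The noise may be absent, or i.i.d., or it may contain additional Gaussian ARMA sources. Throughout, $\varphi$ and $\psi$ denote bounded measurable real functions on $\X$. We define the response functions
\[
\Phi_\varphi(m)=\E\left[\varphi(F(y_0+m,\varepsilon_0))\right],\qquad m\in\R^p .
\]
They are Gaussian convolutions of bounded functions, and hence analytic.

\begin{dfn}
The model is \emph{reduced} if there is no nonzero $a\in\R^p$ such that the directional derivative $\partial_a\Phi_\varphi$ vanishes identically for all $\varphi$. Equivalently, the gradients $\nabla\Phi_\varphi(m)$, taken over all $\varphi$ and $m$, span $\R^p$.
\end{dfn}

This excludes only directions along which the kernel is constant. For i.i.d. noise, which includes the noiseless case, it is merely a normalization.

\begin{lma}
\label{lma:reduce}
Let the noise be i.i.d. Then there are a matrix $P$ with orthonormal rows and a kernel $K_0$ such that $K(z,\cdot)=K_0(Pz,\cdot)$ for almost every $z$, and the model with latent process $Py_\bullet$, kernel $K_0$ and i.i.d. noise is reduced.
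\end{lma}

A tilde marks the objects of a second model with the same space $\X$. The following is our main result.

\begin{thm}
\label{thm:main}
Let $x_\bullet$ and $\tilde x_\bullet$ follow reduced mixing models, and let $x_\bullet\eqd\tilde x_\bullet$. Then $p=\tilde p$, and there is a nonsingular real matrix $U$ such that
\begin{itemize}
\item[(i)] $x^h_\bullet\eqd\tilde x^{Uh}_\bullet$ for every deterministic sequence $h$, where $Uh=(Uh_t)$,
\item[(ii)] $\tilde C_\beta=UC_\beta U^\top$ for every $\beta$.
\end{itemize}
\end{thm}

By (ii), the Hurst indices of the latent directions depend only on the observed law. The same is true of the Hermite ranks. Indeed, the Hermite rank of $z\mapsto\int\varphi\,dK(z,\cdot)$ is the order of vanishing of $\Phi_\varphi-\Phi_\varphi(0)$ at the origin, cf. \cite{bt}, and (i) gives $\Phi_\varphi(m)=\tilde\Phi_\varphi(Um)$.

For i.i.d. noise, we can describe exactly which models have the same law.

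\begin{thm}
\label{thm:iid}
Two reduced mixing models with i.i.d. noise satisfy $x_\bullet\eqd\tilde x_\bullet$ if and only if $p=\tilde p$ and, for some nonsingular $U$,
\[
\Phi_\varphi(m)=\tilde\Phi_\varphi(Um)\quad\text{for all }\varphi,m,\qquad
\tilde R(t)=UR(t)U^\top\quad\text{for all }t\ge1 .
\]
One may take the matrix $U$ of Theorem \ref{thm:main}.
\end{thm}

Lag zero has to be left out. If $w_\bullet$ is Gaussian white noise, then in $F(y_t+w_t,\varepsilon_t)$ we may count $w_t$ either as latent signal or as noise. Once this choice is fixed, the joint law of the sources and the observations is identified.

\begin{cor}
\label{cor:joint}
In Theorem \ref{thm:main}, assume in addition one of the following.
\begin{itemize}
\item[(a)] Both latent processes are fractional noises.
\item[(b)] Both noises are i.i.d., and both latent processes have independent components of unit variance. No component is distributed as the sum of a stationary Gaussian process and an independent nonzero Gaussian white noise. The autocovariance sequences $(r_j(t))_{t\ge1}$ of the components of $y_\bullet$ are pairwise non-proportional.
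\end{itemize}
Then $(Uy_\bullet,x_\bullet)\eqd(\tilde y_\bullet,\tilde x_\bullet)$. In particular, $K(z,\cdot)=\tilde K(Uz,\cdot)$ for almost every $z$, and $F=\tilde F\circ U$ almost everywhere if there is no noise. Under (b), $U$ is a signed permutation matrix.
\end{cor}

When $F$ loses information, we do not claim to recover the realized source path. The corollary identifies its conditional law given the observations.

\subsection{Linear mixtures with few sensors}

In the long-range dependent setting of \cite{lvi}, the real and imaginary parts of the sources are functions of independent Gaussian processes. A linear mixture of such sources has the form
\begin{equation}
\label{eq:additive}
x_t=\sum_{j=1}^p f_j\big(y_t^{(j)}\big),\qquad f_j:\R\to\R^n ,
\end{equation}
where the columns of the mixing matrix have been absorbed into the measurable functions $f_j$. Here the white noise ambiguity disappears.

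\begin{thm}
\label{thm:additive}
Consider two models of the form \eqref{eq:additive}. In each, let the latent components be independent, regularly long-range dependent and of unit variance, and let no summand function agree almost everywhere with a polynomial of degree at most two. If $x_\bullet\eqd\tilde x_\bullet$, then $p=\tilde p$ and, after relabeling,
\[
y^{(j)}_\bullet\eqd\tilde y^{(j)}_\bullet\qquad\text{and}\qquad f_j(s)=\tilde f_j(u_js)+c_j\quad\text{for almost every }s,
\]
where $u_j\in\{-1,1\}$ and $c_j\in\R^n$.
\end{thm}

Thus one real-valued sensor determines the number of summands and the law of each, up to location. The summands may have identical laws and need not have any moments.

\section{Estimation and consistency}
\label{sec:est}

We next show that the mixing kernel can be estimated from one trajectory $x_1,\ldots,x_T$, given only an upper bound for the number of sources.

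\begin{ass}
\label{ass:est}
The space $\X$ is compact with metric $d$, the model is reduced and the noise is i.i.d. The latent components are independent standard fractional Gaussian noises with Hurst indices $H_1,\ldots,H_p$ in a known compact interval $\mathcal H\subset(1/2,1)$, and $p\le\bar p$ for a known $\bar p$.
\end{ass}

Observations in $\C^n$ are covered by adding a point at infinity. Let $\gamma$ be the standard Gaussian measure on $\R^{\bar p}$. We identify a kernel $K'$ from $\R^{\bar p}$ to $\X$ with the measure $\gamma(dz)K'(z,dx)$. Under weak convergence, these measures form a compact metrizable space $\mathcal K$. Each $\theta=(H',K')$ in $\Theta=\mathcal H^{\bar p}\times\mathcal K$ defines a model with independent fractional Gaussian sources and i.i.d. noise.

Let $Y_1,Y_2,\ldots$ enumerate the products $\varphi_0(x_0)\cdots\varphi_n(x_n)$, $n\ge0$, with factors from a countable dense subset of the unit ball of $C(\X)$. Let $\mu_k(\theta)$ be the expectation of $Y_k$ under $\theta$. Let $\hat\mu_k$ be the average of the observed time shifts of $Y_k$, or zero if there are none. Set
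\[
D_T(\theta)=\sum_{k\ge1}2^{-k}\left|\hat\mu_k-\mu_k(\theta)\right| .
\]
The estimator $\hat\theta_T=(\hat H_T,\hat K_T)$ is the first element of a fixed dense sequence in $\Theta$ at which $D_T\le\inf_\Theta D_T+1/T$.

\begin{thm}
\label{thm:est}
Under Assumption \ref{ass:est}, the following holds almost surely. For every limit point $(H',K')$ of $\hat\theta_T$, there is a $p\times\bar p$ matrix $P$ with $PP^\top=I_p$ such that $P_{jk}=0$ whenever $H_j\ne H'_k$, and $K'(z,\cdot)=K(Pz,\cdot)$ for almost every $z$. If $x_t=F(y_t)$, then also
\[
\inf_{PP^\top=I_p}\int\!\!\int d\big(x,F(Pz)\big)\,\hat K_T(z,dx)\,\gamma(dz)\xrightarrow[T\to\infty]{}0 .
\]
\end{thm}

If $\bar p=p$ and the Hurst indices are distinct, the matrices $P$ in the first assertion are signed permutations. We make no claim about rates of convergence or computational cost.

\section{Notes on short-range dependence}
\label{sec:short}

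Temporal dependence alone does not give Theorem \ref{thm:main}. Our example uses the quaternions $\mathbb H\cong\R^4$. It is suggested by the inequivalent Clifford systems in \cite{fkm}.

\begin{pro}
\label{pro:short}
Let the eight real coordinates of $y_t=(a_t,b_t)\in\mathbb H^2$ be independent standard Gaussian AR(1) processes with a common coefficient in $(0,1)$. Let
\[
F(a,b)=\left(|a|^2,|b|^2,ab\right),\qquad \tilde F(a,b)=\left(|a|^2,|b|^2,ba\right).
\]
Both models are reduced and $F(y_\bullet)\eqd\tilde F(y_\bullet)$. However, no matrix $U$ satisfies $F(y_0+m)\eqd\tilde F(y_0+Um)$ for all $m$.
\end{pro}

If the coordinates are instead independent standard fractional Gaussian noises with $H>1/2$, then Theorem \ref{thm:main} shows that the two observed laws differ. Long memory thus reveals the order of the factors.

\appendix
\section{Appendix}
\label{app}

We use two standard facts repeatedly. The convolution of a bounded function with a nonsingular Gaussian density is entire, and each of its derivatives is bounded on real arguments. Moreover, Gaussian convolution is injective on tempered distributions.

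\begin{proof}[Proof of Lemma \ref{lma:basic}]
Let $ct^{-\beta}$ be the leading term of $\xi^\top R(t)\xi$, so that $\beta<1$. The variance of $\sum_{t=1}^n\xi^\top y_t$ is asymptotic to $2cn^{2-\beta}/((1-\beta)(2-\beta))$. Hence $c>0$.

Suppose that $\sum_{j=0}^n\xi_j^\top y_{t+j}=0$ is a nontrivial relation with $n$ minimal, and put $\xi=\sum_j\xi_j$. The left-hand side has autocovariance $\xi^\top R(t)\xi+o(1/t)$, so $\xi=0$. The left-hand side then equals $w_t-w_{t+1}$, where $w_t=\sum_{j<n}(\xi_0+\cdots+\xi_j)^\top y_{t+j}$. Thus $w_t$ is constant in $t$. Its autocovariance tends to zero, so $w_t=0$. This contradicts minimality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:reduce}]
Let $V$ be the space of all $a$ with $\partial_a\Phi_\varphi\equiv0$ for every $\varphi$, and let the rows of $P$ be an orthonormal basis of $V^\perp$. For $a\in V$, injectivity of Gaussian convolution and countable generation of the $\sigma$-algebra give $K(z+a,\cdot)=K(z,\cdot)$ for almost every $z$. Define $K_0(z,\cdot)$ as the average of $K(P^\top z+a,\cdot)$ over a standard Gaussian $a\in V$. By Fubini's theorem, $K(z,\cdot)=K_0(Pz,\cdot)$ almost everywhere. Since $\X$ is standard Borel, $K_0$ can be realized with i.i.d. uniform noise. The new response functions $\Phi^0_\varphi$ satisfy $\Phi^0_\varphi(Pm)=\Phi_\varphi(m)$, so the new model is reduced.
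\end{proof}

\subsection*{Auxiliary results for Theorem \ref{thm:main}}

Until the end of the proof of Theorem \ref{thm:main}, its assumptions are in force. Every definition is made in both models.

Let $\mathcal E$ be the additive semigroup generated by $0$, $1$ and the exponents of the two expansions. It has finitely many points in each bounded interval. Formal series $\sum_{\beta\in\mathcal E}a_\beta s^{-\beta}$ over a commutative algebra can therefore be multiplied. Exponentials and logarithms are defined when the constant term is $0$ and $1$, respectively. For $c\in\Z$, the expansion of $R(s+c)$ is the formal series
\[
\mathbf R(s+c)=\sum_{\beta>0}\sum_{n\ge0}\binom{-\beta}{n}c^n\,C_\beta\,s^{-\beta-n}.
\]

A \emph{block} is a finite sequence $\blk=(\varphi_0,\ldots,\varphi_n)$. We put
\begin{align*}
g_\blk(z_0,\ldots,z_n)&=\E\prod_{j=0}^n\varphi_j(F(z_j,\varepsilon_j)),\\
\Psi_\blk(h_0,\ldots,h_n)&=\E\, g_\blk(y_0+h_0,\ldots,y_n+h_n)=\E\prod_{j=0}^n\varphi_j(x_j^h).
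\end{align*}
By Lemma \ref{lma:basic}, $\Psi_\blk$ is entire. For a block $(\varphi)$ of length one, it equals $\Phi_\varphi$.

Take blocks $\blk_1,\ldots,\blk_k$. Denote the arguments of $\Psi_{\blk_i}$ by $h_{ij}$ and the corresponding gradients by $\nabla_{ij}$. For $i<l$, define constant coefficient differential operators $B^{il}_\beta$ by
\begin{equation}
\label{eq:B}
\exp\Big(\sum_{j,j'}\nabla_{ij}^\top\,\mathbf R(s+j'-j)\,\nabla_{lj'}\Big)=\sum_{\beta\in\mathcal E}B^{il}_\beta s^{-\beta}.
\end{equation}
For an array $\bb=(\beta_{il})_{i<l}$ in $\mathcal E$ and real numbers $u_1<\cdots<u_k$, put $|\bb|=\sum\beta_{il}$, $u^{-\bb}=\prod_{i<l}(u_l-u_i)^{-\beta_{il}}$ and
\[
Z_\bb(m_1,\ldots,m_k)=\Big(\prod_{i<l}B^{il}_{\beta_{il}}\Big)\prod_i\Psi_{\blk_i}\,\Big|_{h_{ij}=m_i\text{ for all }i,j}.
\]
A \emph{cluster} consists of such blocks, such positions $u$ and a weight $w\in\mathcal E$. Its function is the finite sum
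\[
W(m_1,\ldots,m_k)=\sum_{|\bb|=w}u^{-\bb}Z_\bb(m_1,\ldots,m_k).
\]
Each $\Phi_\varphi$ is a cluster function, with $k=1$ and $w=0$.

\begin{lma}
\label{lma:expansion}
For every cluster, $W(0)=\tilde W(0)$.
\end{lma}

\begin{proof}
First let the $u_i$ be integers, and write $\blk_i=(\varphi_{ij})_j$. The moment
\[
\E\prod_{i,j}\varphi_{ij}(x_{Nu_i+j})
\]
is the same in both models. Condition on $y_\bullet$ and apply the covariance inequality for strongly mixing sequences. Up to an error $O(N^{-M})$ for every $M$, the moment equals $\E\prod_ig_{\blk_i}(\zeta_i)$, where $\zeta_i=(y_{Nu_i+j})_j$.

The vectors $\zeta_i$ have fixed nonsingular covariance matrices. Hence $\E\prod_ig_{\blk_i}(\zeta_i+h_i)$ is a smooth function of their cross-covariances near zero. The derivative of a Gaussian density in the covariance of two distinct coordinates equals its mixed derivative in those coordinates, see \cite{plackett}. So each derivative in a cross-covariance acts as the corresponding second derivative in $h$. At zero cross-covariance, the expectation is $\prod_i\Psi_{\blk_i}(h_i)$. Taylor's theorem and Definition \ref{def:lrd} now show that the moment has the expansion
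\[
\sum_{w\in\mathcal E}N^{-w}\sum_{|\bb|=w}u^{-\bb}Z_\bb(0).
\]
Uniqueness of the coefficients proves the claim for integer positions. Homogeneity extends it to rational positions, and continuity to real ones.
\end{proof}

For two variables $m,m'\in\R^p$, define operators $L_\beta(m,m')$ by
\begin{equation}
\label{eq:L}
\exp\Big(\sum_{\beta>0}\nabla_m^\top C_\beta\nabla_{m'}\,s^{-\beta}\Big)=\sum_{\beta\in\mathcal E}L_\beta(m,m')s^{-\beta}.
\end{equation}
The offsets $j'-j$ in \eqref{eq:B} only affect exponents larger than one, and $\sum_j\nabla_{ij}$ becomes $\nabla_{m_i}$ under the substitution $h_{ij}=m_i$. Consequently, for $\beta<1$, a factor $B_\beta^{il}$ in the definition of $Z_\bb$ can be applied after the substitution, as $L_\beta(m_i,m_l)$.

A \emph{diagram} is a finite bipartite multigraph whose nodes are clusters, each with its own variables. Repetitions are allowed, and the two classes of nodes are called early and late. Each edge has a label $\beta\in\mathcal E\cap(0,1)$ and joins a specified variable $m$ of an early node to a specified variable $m'$ of a late node. To obtain the \emph{$L$-value} of the diagram, multiply the functions of its nodes, apply $L_\beta(m,m')$ for each edge, and set all variables to zero. The \emph{$C$-value} is defined in the same way, with $\nabla_m^\top C_\beta\nabla_{m'}$ in place of $L_\beta(m,m')$.

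\begin{lma}
\label{lma:simple}
If no two edges of a diagram join the same pair of nodes, then its $L$-value is the same in both models.
\end{lma}

\begin{proof}
Number the nodes $\nu=1,\ldots,n$, with the early ones first, and list all their blocks in the resulting order. Call a pair of blocks external if they belong to different nodes, and internal otherwise. For an external pair, let $\beta^*_{il}$ be the label of the edge joining it, or zero if there is no such edge. Let $w_\nu$ be the weight of node $\nu$, and put $w_0=\sum_{\nu=1}^n w_\nu$ and $w=w_0+\sum\beta^*_{il}$. Lemma \ref{lma:expansion}, applied to the combined list of blocks, gives
\begin{equation}
\label{eq:identity}
\sum_{|\bb|=w}c_\bb\,u^{-\bb}=0,\qquad c_\bb=Z_\bb(0)-\tilde Z_\bb(0),
\end{equation}
for all increasing real $u$.

Continue \eqref{eq:identity} analytically to complex $u$ with distinct coordinates. For each pair $i<l$, there is a loop along which $u_l-u_i$ has winding number one and all other differences have winding number zero. To construct it, travel close to a point that lies only on the hyperplane $u_i=u_l$, circle that hyperplane, and return along the same path. Continuation along this loop multiplies $u^{-\bb}$ by $e^{-2\pi\mathrm i\beta_{il}}$. Thus \eqref{eq:identity} remains true when $c_\bb$ is multiplied by any fixed polynomial in the numbers $e^{-2\pi\mathrm i\beta_{il}}$. By interpolation, we may restrict the sum to those $\bb$ for which $\beta_{il}-\beta^*_{il}\in\Z$ for all external pairs.

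Since $\beta_{il}\ge0$ and $\beta_{il}^*<1$, these integers are nonnegative. The internal exponents of each remaining term therefore sum to at most $w_0$. Equality holds exactly when $\beta_{il}=\beta^*_{il}$ for all external pairs.

For a block $i$ with position $u_i^{(\nu)}$ in node $\nu$, substitute $u_i=\nu+\epsilon\lambda_\nu u_i^{(\nu)}$, where $\lambda_\nu>0$. Multiply by $\epsilon^{w_0}$ and let $\epsilon\downarrow0$. Only the terms with equality survive. After division by their common positive external factor, we obtain
\[
\sum_{w'_1+\cdots+w'_n=w_0}\Delta(w'_1,\ldots,w'_n)\prod_\nu\lambda_\nu^{-w'_\nu}=0 .
\]
Here $\Delta(w'_1,\ldots,w'_n)$ is the difference of the two $L$-values of the diagram with its weights replaced by the $w'_\nu$. The monomials in $\lambda$ are linearly independent, so $\Delta(w_1,\ldots,w_n)=0$.
\end{proof}

\begin{lma}
\label{lma:multi}
Every diagram has the same $C$-value in both models.
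\end{lma}

\begin{proof}
Let $\Gamma$ be a diagram with edges $e=1,\ldots,\ell$, where we may assume $\ell\ge1$. For $n\ge1$, let $\Gamma_n$ have nodes $(\nu,z)$, where $\nu$ is a node of $\Gamma$ and $z\in\Z/n\Z$. If edge $e$ joins the early node $\nu$ to the late node $\nu'$, place a copy of it between $(\nu,z)$ and $(\nu',z+e)$ for each $z$. Then $\Gamma_1=\Gamma$, and Lemma \ref{lma:simple} applies to $\Gamma_n$ for $n>\ell$.

Write each edge operator $L_\beta(m,m')$ of $\Gamma$ as a finite sum of products of an operator in $m$ and an operator in $m'$. Let $J$ be the finite set of ways to choose one summand for every edge. In $\Gamma_n$, let $\kappa_z\in J$ record the choices for the edges whose early node has second coordinate $z$. The nodes with second coordinate $z$ together contribute a factor $f(\kappa_{z-\ell},\ldots,\kappa_z)$, where $f$ depends on neither $z$ nor $n$. The $L$-value of $\Gamma_n$ is thus
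\[
\sum_{\kappa:\,\Z/n\Z\to J}\ \prod_zf(\kappa_{z-\ell},\ldots,\kappa_z)=\operatorname{tr}A^n .
\]
Here $A$ is the matrix indexed by $J^\ell$ whose entry from $(\kappa_0,\ldots,\kappa_{\ell-1})$ to $(\kappa_1,\ldots,\kappa_\ell)$ is $f(\kappa_0,\ldots,\kappa_\ell)$, and whose other entries vanish. The identity holds for every $n\ge1$, because closed walks of length $n$ correspond to $n$-periodic sequences.

Hence $\operatorname{tr}A^n=\operatorname{tr}\tilde A^n$ for all $n>\ell$. By the Vandermonde determinant, $A$ and $\tilde A$ have the same nonzero eigenvalues with the same multiplicities. So $\operatorname{tr}A=\operatorname{tr}\tilde A$, and the $L$-values of $\Gamma$ agree.

Finally, take logarithms in \eqref{eq:L}. For $\beta<1$, the operator $\nabla_m^\top C_\beta\nabla_{m'}$ is a polynomial in the $L_{\beta'}(m,m')$ with $0<\beta'\le\beta$, and the polynomial is the same in both models. Every $C$-value is therefore a fixed linear combination of $L$-values.
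\end{proof}

We next interpret these numbers as invariants. To each cluster, each choice of its variables $m_{i_1},\ldots,m_{i_q}$ with $q\ge1$ and repetitions allowed, and labels $\beta_1,\ldots,\beta_q\in\mathcal E\cap(0,1)$, we attach the tensors
\begin{equation}
\label{eq:tensors}
\big(\nabla_{m_{i_1}}\otimes\cdots\otimes\nabla_{m_{i_q}}\big)W(0),\qquad
\big(C_{\beta_1}\nabla_{m_{i_1}}\otimes\cdots\otimes C_{\beta_q}\nabla_{m_{i_q}}\big)W(0).
\end{equation}
The first is called covariant and the second contravariant. A nonsingular matrix $G$ acts by $G^{-\top}$ on each covariant index and by $G$ on each contravariant index. For real $G$, this is the effect of the change of coordinates $(y,F)\mapsto(Gy,F(G^{-1}\cdot,\cdot))$. A \emph{complete contraction} is obtained from a tensor product of such tensors by pairing the covariant indices with the contravariant ones and summing. It is the $C$-value of a diagram whose early nodes are the covariant factors. By Lemma \ref{lma:multi}, all complete contractions agree in the two models.

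We use the following classical result.

\begin{pro}
\label{pro:git}
Let $v$ and $\tilde v$ belong to a finite direct sum of spaces of covariant and contravariant tensors over $\C^p$, with the standard Hermitian norm. Call $v$ critical if $G\mapsto\|G\cdot v\|^2$ on $\GL(p,\C)$ has zero derivative at the identity. If $v$ and $\tilde v$ are critical and have the same complete contractions, then $\tilde v=U\cdot v$ for a unitary $U$.
\end{pro}

Indeed, the complete contractions span the invariant polynomials \citep[Section 5.3]{gw}. The orbit of a critical vector is closed, and its critical vectors form a single unitary orbit \citep{kn}. Finally, invariant polynomials separate closed orbits \citep[Chapter 1, \S2]{mfk}.

Critical vectors are supplied by the next lemma, which rests on the boundedness of the response functions.

\begin{lma}
\label{lma:proper}
There is a finite family $v$ of the tensors \eqref{eq:tensors} such that $\|G\cdot v\|\to\infty$ as $G$ leaves every compact subset of $\GL(p,\R)$.
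\end{lma}

\begin{proof}
Let a set $\mathcal V$ span $\R^p$, and let $a\ne0$. Since the model is reduced and $\Phi_\varphi$ is analytic, there are $\varphi$ and a product $D$ of derivatives in directions from $\mathcal V$ such that $\partial_aD\Phi_\varphi(0)\ne0$. The entire function $s\mapsto(D\Phi_\varphi)(sa)$ is nonconstant and bounded on $\R$, so it is not a polynomial. Hence
\begin{equation}
\label{eq:infinite}
\partial_a^nD\Phi_\varphi(0)\ne0\quad\text{for infinitely many }n .
\end{equation}

Let $S$ be a symmetric matrix of norm one, with orthonormal eigenvectors $e_j$ and eigenvalues $\sigma_j$. In this basis, $e^{sS}$ multiplies the coordinate $(j_1,\ldots,j_q)$ of a tensor by $\exp(\mp s\sum_i\sigma_{j_i})$, with the minus sign for covariant tensors. We claim that some nonzero coordinate grows exponentially as $s\to\infty$.

If some $\sigma_j<0$, apply \eqref{eq:infinite} with $a=e_j$ and $\mathcal V=\{e_1,\ldots,e_p\}$. For large $n$, this gives a growing covariant coordinate. If some $\sigma_j>0$, choose $\beta<1$ with $a=C_\beta^\top e_j\ne0$, and take $\mathcal V=\{C_{\beta'}^\top e_i:\beta'<1,\ i\le p\}$. By Definition \ref{def:lrd}(2), such a $\beta$ exists and $\mathcal V$ spans $\R^p$. Now \eqref{eq:infinite} gives a growing contravariant coordinate.

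The modulus and the growth rate of the chosen coordinate stay bounded below when $(e_j,\sigma_j)_j$ varies slightly. By compactness, there are a finite family $v$ and $c>0$ such that $\|e^{sS}\cdot v\|\ge ce^{cs}$ for all such $S$ and all $s\ge0$. The lemma follows from the polar decomposition, since orthogonal matrices preserve the norm.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the dimensions agree.} Take corresponding finite families $v$ and $\tilde v$ that satisfy Lemma \ref{lma:proper} in both models. After real changes of coordinates, each has minimal norm in its real orbit. Both are then critical. Indeed, the derivative in a real direction vanishes by minimality, and the derivative in a purely imaginary direction vanishes because the tensors are real.

Suppose that $p<\tilde p$, and extend the tensors in $v$ by zeros to dimension $\tilde p$. This preserves criticality and all complete contractions. By Proposition \ref{pro:git}, $\tilde v=U\cdot v$. Thus some nonzero complex vector annihilates every covariant tensor in $\tilde v$, in every slot. Taking its real or imaginary part gives a nonzero real vector $a$ with this property. Let $G_s$ multiply $a$ by $e^{-s}$ and fix $a^\perp$. Then $\|G_s\cdot\tilde v\|\le\|\tilde v\|$ for $s\ge0$, contrary to Lemma \ref{lma:proper}. By symmetry, $p=\tilde p$.

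\emph{Step 2: a complex change of coordinates.} The requirement that $U$ map a given tensor \eqref{eq:tensors} to its counterpart is an algebraic condition on $U\in\GL(p,\C)$. By Hilbert's basis theorem, we can enlarge the finite families so that any $U$ with $U\cdot v=\tilde v$ matches all the tensors. Minimize the norms again. Proposition \ref{pro:git} then gives a unitary $U$ that matches all the tensors.

The real and imaginary parts of the symmetric unitary matrix $U^\top U$ are commuting real symmetric matrices. Hence $U^\top U=O^\top\Lambda^2O$, with $O$ real orthogonal and $\Lambda$ diagonal and unitary. The matrix $UO^\top\Lambda^{-1}$ is both unitary and complex orthogonal, so it is real. After real orthogonal changes of coordinates in the two models, we may therefore assume that $U$ is diagonal and unitary. Lemma \ref{lma:expansion} and comparison of Taylor series give
\begin{equation}
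\label{eq:W}
W(m_1,\ldots,m_k)=\tilde W(Um_1,\ldots,Um_k)
\end{equation}
for every cluster, as an identity of entire functions. In particular, $\Phi_\varphi(m)=\tilde\Phi_\varphi(Um)$.

\emph{Step 3: assertion (ii) holds and $U$ is real.} Put $C'_\beta=U^{-1}\tilde C_\beta U^{-\top}$. Suppose that $\beta$ is the smallest exponent with $C_\beta\ne C'_\beta$. Apply \eqref{eq:W} to the cluster with blocks $(\varphi),(\psi)$, positions $0,1$ and weight $\beta$. Its function is $L_\beta(m,m')\Phi_\varphi(m)\Phi_\psi(m')$. The contributions of smaller exponents cancel, which leaves
\[
\nabla\Phi_\varphi(m)^\top(C_\beta-C'_\beta)\nabla\Phi_\psi(m')=0 .
\]
The gradients span $\R^p$, so this is a contradiction. Hence (ii) holds. In particular, $(\tilde C_\beta)_{jj}=U_{jj}^2(C_\beta)_{jj}$ for all $\beta$. By Lemma \ref{lma:basic}, $U_{jj}^2>0$, and so $U$ is real. We change coordinates once more and assume $U=I_p$. The two models now have the same response functions and the same operators \eqref{eq:B}.

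\emph{Step 4: shifts that vary within a block.} Fix a block $\blk$ and put $\delta=\Psi_\blk-\tilde\Psi_\blk$. By stationarity, (i) follows if we prove that $\delta=0$ for every block.

Consider the blocks $\blk,(\psi_1),\ldots,(\psi_k)$, numbered $0,\ldots,k$, at positions $0<u_1<\cdots<u_k$. Set $m_0=0$ in \eqref{eq:W}, multiply by $N^{-w}$ and sum over all weights $w$. This gives the identity of formal series
\[
\prod_{1\le i<l}\exp\left(\nabla_{m_i}^\top\mathbf R(N(u_l-u_i))\nabla_{m_l}\right)
\prod_{i=1}^k\Big(\sum_\beta B^{0i}_\beta(Nu_i)^{-\beta}\Big)\,\delta(h)\prod_{i=1}^k\Phi_{\psi_i}(m_i)\Big|_{h=0}=0,
\]
valid for all $m_1,\ldots,m_k$. The first product is an invertible series of operators in these variables, so it can be removed. The remaining monomials in $u_1,\ldots,u_k$ are linearly independent. Therefore, for all $\beta_1,\ldots,\beta_k\in\mathcal E$,
\begin{equation}
\label{eq:probes}
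\Big(\prod_{i=1}^kB^{0i}_{\beta_i}\Big)\,\delta(h)\prod_{i=1}^k\Phi_{\psi_i}(m_i)\Big|_{h=0}=0 .
\end{equation}

Let $\mathcal D_h$ and $\mathcal D$ be the algebras of constant coefficient differential operators in $h$ and in a single variable $m$, respectively. Regard $B_\beta=B_\beta^{01}$ as an element of $\mathcal D_h\otimes\mathcal D$. Let $\mathcal I\subset\mathcal D$ be the ideal of operators that annihilate every $\Phi_\psi$. The functionals $\lambda_{\psi,m}(D)=D\Phi_\psi(m)$ separate the points of $\mathcal D/\mathcal I$. Let $\mathcal S\subset\mathcal D_h$ be the unital algebra generated by all $(\mathrm{id}\otimes\lambda_{\psi,m})B_\beta$. Equation \eqref{eq:probes}, including the case $k=0$, says that
\[
(D\delta)(0)=0\qquad\text{for all }D\in\mathcal S .
\]
Since $\delta$ is entire, it remains to prove that $\mathcal S=\mathcal D_h$.

Because the functionals separate points, the image of $B_\beta$ in $\mathcal D_h\otimes(\mathcal D/\mathcal I)$ belongs to the subalgebra $\mathcal S\otimes(\mathcal D/\mathcal I)$. Taking logarithms in \eqref{eq:B}, we see that the same holds for every coefficient of $\sum_j\nabla_{h_j}^\top\mathbf R(s-j)\nabla_m$. The model is reduced, so the components of $\nabla_m$ are linearly independent modulo $\mathcal I$. Hence $\mathcal S$ contains every entry of every coefficient of the row vector
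\[
\sum_j\nabla_{h_j}^\top\mathbf R(s-j).
\]

Suppose that these entries do not span all the first order partial derivatives in $h$. Then $\sum_j\xi_j^\top\mathbf R(s-j)=0$ for some vectors $\xi_j$, not all zero. By the Vandermonde determinant, there is a smallest $n\ge0$ with $\eta=\sum_j(-j)^n\xi_j\ne0$. For $0<\beta<1$, the coefficient of $s^{-\beta-n}$ in this relation is $\binom{-\beta}{n}\eta^\top C_\beta$. Thus $\eta^\top C_\beta=0$ for all $\beta<1$, contrary to Definition \ref{def:lrd}(2). So $\mathcal S$ contains all first order partial derivatives and equals $\mathcal D_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
For $t_1<\cdots<t_n$, let $\Psi(h)=\E\prod_j\varphi_j(F(y_{t_j}+h_j,\varepsilon_{t_j}))$. Under i.i.d. noise, $\Psi$ is the convolution of $\bigotimes_jg_{(\varphi_j)}$ with the density of $(y_{t_j})_j$. Its Fourier transform therefore satisfies
\begin{equation}
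\label{eq:fourier}
\widehat\Psi=\exp\Big(-\sum_{j<l}\xi_j^\top R(t_l-t_j)\xi_l\Big)\bigotimes_j\widehat\Phi_{\varphi_j},
\end{equation}
as distributions acting on compactly supported test functions. Thus the response functions and $(R(t))_{t\ge1}$ determine the law, which proves sufficiency.

For necessity, apply Theorem \ref{thm:main} and change coordinates so that $U=I_p$. The response functions agree, and so do the functions $\Psi$ for the times $0$ and $t$. The difference of the two exponential factors in \eqref{eq:fourier} is $\xi_1^\top(\tilde R(t)-R(t))\xi_2$ times a smooth function without zeros. Dividing by that function and inverting the Fourier transform gives
\[
\nabla\Phi_{\varphi_1}(m)^\top\big(\tilde R(t)-R(t)\big)\nabla\Phi_{\varphi_2}(m')=0 .
\]
The gradients span $\R^p$, so $\tilde R(t)=R(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:joint}]
Under (a), we have $C_{2-2H}=H(2H-1)P_H$. Theorem \ref{thm:main} gives $\tilde P_H=UP_HU^\top$, so $Uy_\bullet\eqd\tilde y_\bullet$.

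Under (b), choose $t_0\ge1$ at which the autocovariances of all components are positive. By Theorem \ref{thm:iid},
\[
\tilde R(t)\tilde R(t_0)^{-1}U=UR(t)R(t_0)^{-1},\qquad t\ge1 .
\]
If $U_{kj}\ne0$, then $\tilde r_k$ and $r_j$ are thus proportional on $t\ge1$. So each row of $U$ has exactly one nonzero entry $U_{kj}$, and $\tilde r_k(t)=U_{kj}^2r_j(t)$ for $t\ge1$. A difference at $t=0$ would give one of the two components a white noise summand. Hence $U_{kj}=\pm1$, and again $Uy_\bullet\eqd\tilde y_\bullet$.

In both cases, we may change coordinates so that $U=I_p$. Then $\Psi_\blk$ and $\tilde\Psi_\blk$ are equal, and they are convolutions of $g_\blk$ and $\tilde g_\blk$ with the same Gaussian density. So $g_\blk=\tilde g_\blk$ almost everywhere. These functions specify the conditional law of the observations given the latent process.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
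Let $\gamma_\sigma$ be the centered Gaussian density with variance $\sigma$. Put $e_{j,\xi}=\exp(\mathrm i\xi^\top f_j)$. For small $\xi$, the function $\chi_{j,\xi}=\log(e_{j,\xi}*\gamma_1)$ is analytic near zero. Call a function a chirp if it agrees almost everywhere with $e^{\mathrm iQ}$ for a real polynomial $Q$ of degree at most two. We need three observations, valid in both models.

First, for each $j$ there are arbitrarily small $\xi$ for which $e_{j,\xi}$ is not a chirp. Otherwise each coordinate $f$ of $f_j$ satisfies $e^{\mathrm if/k}=e^{\mathrm iQ_k}$ for all integers $k\ge k_0$. The polynomial $kQ_k-k_0Q_{k_0}$ takes values in $2\pi\Z$, so it is constant. Then $f-k_0Q_{k_0}$ is almost everywhere constant modulo $2\pi k$ for every $k\ge k_0$, and hence almost everywhere constant. This contradicts the assumption on $f_j$.

Second, if $\chi_{j,\xi}$ is a polynomial of degree at most two, then $e=e_{j,\xi}$ is a chirp. Indeed, $(e*\gamma_1)'=(am+b)(e*\gamma_1)$ for some $a,b\in\C$, and $m(e*\gamma_1)=(se-e')*\gamma_1$. Injectivity gives $(1+a)e'=(as+b)e$ in the sense of distributions. Since $|e|=1$, we have $a\ne-1$. Thus $e$ is the exponential of a polynomial of degree at most two, and it has modulus one.

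Third, if $e_{j,\xi}$ agrees almost everywhere with a Gaussian convolution of a bounded function, then it is a chirp. Indeed, it extends to an entire function $e$ of order at most two with $e(z)\overline{e(\bar z)}=1$. This function has no zeros, and Hadamard's factorization theorem applies.

For small $\xi$ and $m$, the characteristic function of $\sum_jf_j(y_0^{(j)}+m_j)$ is $\exp\sum_j\chi_{j,\xi}(m_j)$. If its derivative in a direction $a$ vanishes identically and $a_j\ne0$, then $\chi_{j,\xi}$ is affine. The first two observations therefore show that both models are reduced. By Theorem \ref{thm:iid}, $p=\tilde p$ and, near $m=0$,
\[
\sum_j\chi_{j,\xi}(m_j)=\sum_k\tilde\chi_{k,\xi}((Um)_k)+\text{constant}.
\]

We argue as in the Darmois--Skitovich theorem. For $i\ne j$, differentiation gives $\sum_kU_{ki}U_{kj}\tilde\chi_{k,\xi}''((Um)_k)=0$. The coordinates $(Um)_k$ vary independently. So $U_{ki}U_{kj}\ne0$ would make $\tilde\chi''_{k,\xi}$ constant for all small $\xi$, which is impossible. After relabeling, $U$ is therefore diagonal, with entries $u_j$. The difference $\chi_{j,\xi}(m)-\tilde\chi_{j,\xi}(u_jm)$ is then constant, and by analyticity
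\[
e_{j,\xi}*\gamma_1=\kappa_\xi\,\tilde e_{j,\xi}(u_j\,\cdot)*\gamma_{1/u_j^2},\qquad\kappa_\xi\ne0 .
\]
If $|u_j|\ne1$, cancel the Gaussian factor with the smaller variance. The result contradicts the first and third observations. Hence $u_j=\pm1$, and $e_{j,\xi}=\kappa_\xi\tilde e_{j,\xi}(u_j\,\cdot)$ almost everywhere for all small $\xi$. As in the first observation, $f_j-\tilde f_j(u_j\,\cdot)$ is almost everywhere constant. Theorem \ref{thm:iid} and the unit variances give equality of the latent autocovariances at all lags.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
We first check that $\mu_k$ is continuous. If $K_n\to K'$ in $\mathcal K$ and $\varphi$ is continuous, the uniformly bounded functions $z\mapsto\int\varphi\,dK_n(z,\cdot)$ converge in the weak-$*$ topology of $L^\infty$. Their tensor products converge in the same sense, because product functions span a dense subspace of $L^1$. The latent finite-dimensional densities are $L^1$-continuous in the Hurst indices. This proves continuity, and in particular $\hat\theta_T$ is well defined.

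Adding unused sources shows that the true law corresponds to some $\theta_0\in\Theta$. A stationary Gaussian process with $R(t)\to0$ is mixing in the ergodic sense, so $x_\bullet$ is ergodic. Almost surely, $D_T$ therefore converges uniformly to the continuous function $\sum_k2^{-k}|\mu_k(\theta_0)-\mu_k(\theta)|$. Every limit point $(H',K')$ of $\hat\theta_T$ is a zero of this function, and so it produces the true law.

Let $y'_\bullet$ be the latent process of such a limit point. Reduce its model by Lemma \ref{lma:reduce}. The reduced latent process is a fractional noise, so Corollary \ref{cor:joint}(a) applies. It gives a matrix $P$ with $Py'_\bullet\eqd y_\bullet$ and $K'(z,\cdot)=K(Pz,\cdot)$ almost everywhere. Lag zero gives $PP^\top=I_p$. Moreover, $\rho_{H_j}=\sum_kP_{jk}^2\rho_{H'_k}$, and the functions $\rho_H$ are linearly independent. Thus $P_{jk}=0$ unless $H_j=H'_k$.

In the noiseless case, take any convergent subsequence of $\hat\theta_T$ and the matrix $P$ of its limit. All measures in $\mathcal K$ have the same first marginal. By Lusin's theorem, the integral of $d(x,F(Pz))$ is therefore continuous on $\mathcal K$. It vanishes at the limit, and compactness of $\Theta$ gives the last assertion.
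\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:short}]
Among pairs with $a,b\ne0$, the level sets of $F$ are the orbits of the orthogonal maps $(a,b)\mapsto(au,u^{-1}b)$, $|u|=1$. The transition law of $y_\bullet$ is equivariant under all orthogonal maps. Hence $F(y_\bullet)$ is a Markov chain. For unit quaternions $u$ and $u'$, the orthogonal map $(a,b)\mapsto(ua,bu')$ sends $z=ab$ to $uzu'$, and these maps of $z$ form $\mathrm{SO}(4)$. So the transition kernel of $F(y_\bullet)$ is $\mathrm{SO}(4)$-equivariant, and its stationary law is invariant.

From a state with real $z$, the law of the next state is invariant under rotations of the imaginary part of its last coordinate. It is thus invariant under conjugation of that coordinate, since $\mathrm{SO}(3)$ is transitive on spheres. The same holds for the stationary law. Every state is a rotation of one with real $z$, and conjugation normalizes $\mathrm{SO}(4)$. The kernel is therefore equivariant under conjugation at every state. It follows that
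\[
F(y_\bullet)\eqd\left(|a_t|^2,|b_t|^2,\overline{a_tb_t}\right)_{t\in\Z}=\big(\tilde F(\bar a_t,\bar b_t)\big)_{t\in\Z}\eqd\tilde F(y_\bullet).
\]

Next, $\E F(y_0+m)=F(m)+(4,4,0)$, and likewise for $\tilde F$. The shifted law thus determines $|m|$, so both models are reduced. A matrix $U$ as in the statement would satisfy $F(m)=\tilde F(Um)$. The first two coordinates force $U(a,b)=(U_1(a),U_2(b))$, and the third gives $U_2(b)U_1(a)=ab$. Setting $a=1$, $b=1$ or both, we get $U_2(b)=bU_1(1)^{-1}$, $U_1(a)=U_2(1)^{-1}a$ and $U_2(1)U_1(1)=1$. Hence $ba=ab$ for all quaternions, which is false.
\end{proof}

\end{document}
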